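# Consistent Stochastic Newton Methods and Optimal Sketches for Linear Least-squares Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chung, Chung, Slagel and Tenorio showed that stochastic Newton iterates can converge to a point other than the least-squares solution. We determine all data-independent distributions of the $m\times\ell$ sketching matrix for which this never happens. The criterion is an explicit family of moment identities for principal minors, and it applies whether $\ell$ is smaller or larger than the number $n$ of unknowns. It also settles the equality case of the minimax theorem for sketch-and-solve: for $3\le n\le\ell-2$, a sketch has the least possible worst-case error with $n-1$ unknowns exactly when it is a multiple of an isometry and is unbiased with $n$ unknowns. Among full-rank sketches with $\ell<n$ i.i.d. columns, only the Gaussian method is consistent. When the columns may be dependent, $2m-2\ell$ continuous random parameters are necessary and $2m-4$ are sufficient. Every finitely supported distribution has unbounded worst-case error.

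**Keywords:** stochastic Newton, least-squares, sketch-and-solve, unbiased estimation, inversion bias, zonal polynomials.

## 1 Introduction

Let $A\in\mathbb R^{m\times n}$ have full column rank and let $b\in\mathbb R^m$. The least-squares (LS) solution and its residual are

$$\hat x=\arg\min_x\|Ax-b\|^2,\qquad r=b-A\hat x .$$

Given a random *sketch* $W\in\mathbb R^{m\times\ell}$, put

$$H(A)=(W^\top A)^\dagger W^\top,\qquad P(A)=\mathbb E\,H(A).$$

The stochastic Newton method uses independent copies $H_t$ of $H$ and sets $x_t=x_{t-1}-\alpha_tH_t(Ax_{t-1}-b)$. With unit steps it is the sketch-and-project method [12]. Chung, Chung, Slagel and Tenorio [3] proved that with decreasing steps the iterates converge to

$$\tilde x=(PA)^{-1}Pb=\hat x+(PA)^{-1}Pr, \tag{1}$$

and they exhibited a $3\times2$ problem where $\tilde x$ is far from $\hat x$. This leaves a basic question about the method: which distributions of $W$ give $\tilde x=\hat x$ on every problem?

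We answer this question, assuming only that (1) is defined. The answer comes from one function, the expected log-determinant of the sample Hessian. Its gradient is the bias, and for orthonormal sketches its Laplacian gives the mean squared error. This lets us identify three properties that have been studied separately: exact unbiasedness, absence of inversion bias, and minimax optimality. We then find how much continuous randomness these properties require. For $\ell\ll m$ the answer is $(2+o(1))m$ real parameters, whereas the range of a Gaussian sketch has $\ell(m-\ell)$.

Earlier exact results give sufficient conditions. Rotation-invariant sketches are unbiased [1, 7] and have no inversion bias after rescaling [4], and block Kaczmarz is consistent on Gaussian data [10]. Volume sampling is unbiased but depends on $A$ [5]. Epperly and Webber [7] proved that the uniformly distributed orthonormal sketch is minimax optimal for sketch-and-solve. For particular sampling schemes there are upper and lower bounds on the bias conditional on a good event [4, 9, 15], and [10] shows that uniform block sampling can have unbounded bias. We know of no earlier necessary and sufficient condition for general sketches, nor of a description of all minimax sketches.

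The proofs borrow several ideas. Our log-determinant is a limiting case of the cosine transform on Grassmannians, whose kernel and spectrum are studied in [2, 11, 16]. We compute what we need directly from zonal polynomials. The result on i.i.d. columns is related to Eaton's characterization of spherical distributions [6]. Its proof combines Sidel'nikov's inequality [18] with a concavity argument of Alexandrov–Fenchel type. Our construction uses Roth's rank-metric codes [17] and the Gaussian integral for an inverse determinant that is standard in random matrix theory.

Section 2 gives the definitions and Section 3 states the results. Section 4 applies them to specific sketches, and Section 5 concludes. The proofs are in Section 6.

## 2 Stochastic Newton and sketch-and-solve

Throughout, $1\le n,\ell<m$, and the distribution of $W$ does not depend on $(A,b)$. The matrix $A$ always has full column rank, $U$ has orthonormal columns, and $O$ is orthogonal. A *Gaussian* matrix has i.i.d. standard normal entries. The *Haar sketch* is uniformly distributed over $m\times\ell$ matrices with orthonormal columns.

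**Consistency.** Theorem 3.3 of [3] assumes that $\mathbb E\,WW^\top=\beta I_m$ with $\beta>0$, that $\mathbb E\|H\|^2<\infty$, and that the positive steps satisfy $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$. It concludes that $PA$ is symmetric positive definite (SPD) and that $x_t\to\tilde x$ almost surely (a.s.).

We need less. Call $W$ *admissible* if $\mathbb E\|H(A)\|<\infty$ and $P(A)A$ is invertible for every $A\in\mathbb R^{m\times n}$. Its worst-case error is

$$\omega_n(W)=\sup_{A,\,b:\ r\neq0}\frac{\|A(\tilde x-\hat x)\|}{\|r\|}.$$

We call $W$ *$n$-consistent* if it is admissible and $\omega_n(W)=0$. By (1), this says that $P(A)r=0$ whenever $A^\top r=0$.

**Risk of one sketch.** The vector $Hb$ is the sketch-and-solve estimator. If $W^\top A$ has rank $n$ a.s., then $\tilde x=\mathbb E\,Hb$, so consistency means that this estimator is unbiased. Its worst-case risk is

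$$\mathcal R_n(W)=\sup_{A,\,b:\ r\ne0}\frac{\mathbb E\|A(Hb-\hat x)\|^2}{\|r\|^2}.$$

For $n\le\ell-2$ the least possible value, attained by the Haar sketch [7], is

$$\kappa_n=\frac{n(m-\ell)}{(m-n)(\ell-n-1)}.$$

**The effective subspace.** Let $\Gamma\in\mathbb R^{\ell\times n}$ be Gaussian and independent of $W$, and set $\mathcal E=\operatorname{range}(W\Gamma)$. Its dimension is $k=\min(n,\operatorname{rank}W)$ a.s. If $\ell\le n$, then $\mathcal E$ is the range of $W$. If $\ell>n$ and $W$ has orthonormal columns, then $\mathcal E$ is a uniformly random $n$-dimensional subspace of that range. We write $Q$ for an orthonormal basis of $\mathcal E$.

**Continuous parameters.** A sketch of rank $\ell$ has *at most $d$ continuous parameters* if its range lies a.s. in a fixed countable union of Lipschitz images of subsets of $\mathbb R^d$ in the Grassmannian. Discrete random choices are not counted.

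## 3 Theoretical results

We first recall some facts about polynomials on symmetric $N\times N$ matrices. Let $\Delta_j(X)$ be the leading $j\times j$ principal minor of $X$, and let $p_d(X)=\operatorname{tr}X^d$. For a partition $\lambda$ with at most $N$ rows, put $\Delta_\lambda=\prod_j\Delta_j^{\lambda_j-\lambda_{j+1}}$. Let $\mathcal P_\lambda$ be the span of the functions $X\mapsto\Delta_\lambda(T^\top XT)$ with $T$ invertible. By the QR factorization, orthogonal $T$ suffice.

The zonal polynomial $Z_\lambda$ is a homogeneous symmetric function of degree $|\lambda|$. We write $Z_\lambda(X)$ for its value at the eigenvalues of $X$. The following facts are classical; see [8, Ch. XI], [13, §§VI.10, VII.2–3], [14, §7.2] and [19].

**Theorem 3.1 (Zonal polynomials).**

(i) The space of polynomials is the direct sum of the $\mathcal P_\lambda$. Each $\mathcal P_\lambda$ is irreducible under $X\mapsto T^\top XT$ and contains $Z_\lambda$.

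(ii) For every $N$, $Z_\lambda(I_N)=\prod_{(i,j)\in\lambda}(N+2j-i-1)$. If $\lambda$ has more rows than $\operatorname{rank}X$, then $Z_\lambda(X)=0$.

(iii) For Haar-distributed $O$, $\mathbb E\,Z_\lambda(XOYO^\top)=Z_\lambda(X)Z_\lambda(Y)/Z_\lambda(I_N)$.

(iv) The $Z_\lambda$ and the products of power sums $p_d$ are two orthogonal bases for the same inner product on symmetric functions.

(v) We have $p_1Z_\mu=\sum_\lambda\pi_{\lambda\mu}Z_\lambda$, where $\lambda$ runs over the partitions obtained by adding one box to $\mu$, and all $\pi_{\lambda\mu}>0$. In $N$ variables, $Z_\lambda$ is an eigenfunction of

$$\mathsf D=\sum_is_i^2\partial_i^2+\sum_{i\ne j}\frac{s_i^2}{s_i-s_j}\partial_i$$

with eigenvalue $\rho_\lambda+(N-1)|\lambda|$, where $\rho_\lambda=\sum_i\lambda_i(\lambda_i-i)$.

Our main result is the following classification, proved in Section 6.1.

**Theorem 3.2 (Consistent sketches).** For an admissible sketch $W$, the following are equivalent.

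(i) $W$ is $n$-consistent.

(ii) $P(OA)=P(A)O^\top$ for all $A$ and $O$.

(iii) On SPD matrices $K$, the function $\Psi(K)=\mathbb E\log\det(Q^\top KQ)$ depends only on the eigenvalues of $K$.

(iv) For all integers $a,a'\ge0$ and $1\le j\le m$, the moment

$$\mathbb E\big[(\Delta_1^{a}\,\Delta_2^{a'}\,\Delta_j)(O^\top QQ^\top O)\big]$$

does not depend on $O$.

If $\operatorname{rank}W=\ell<n$ a.s., these conditions hold if and only if $P(A)$ equals its value for the Gaussian sketch for every $A$.

Rotation invariance of $\mathcal E$ would require invariance of every monomial in the minors. Condition (iv) involves all powers of the first two minors, but at most one higher minor, and only to the first power. When $\min(n,\ell)\le2$ the higher minors vanish, so $\mathcal E$ must be rotation invariant. The last statement of the theorem shows that all consistent full-rank methods with $\ell<n$ have the same expected iterates for any given step sizes.

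The same condition determines which sketches have optimal risk. The proof is in Section 6.2.

**Theorem 3.3 (Optimal sketches).** Let $3\le n\le\ell-2$. If $W$ has orthonormal columns, the following are equivalent.

(i) $W$ is $n$-consistent.

(ii) There is a constant $c$ such that $\mathbb E\,(A^\top WW^\top A)^{-1}=c\,(A^\top A)^{-1}$ for all $A\in\mathbb R^{m\times n}$.

(iii) $\mathcal R_{n-1}(W)=\kappa_{n-1}$.

Moreover, any sketch satisfying (iii) is a.s. a scalar multiple of a matrix with orthonormal columns.

A scalar factor does not change $H$, so Theorems 3.2 and 3.3 describe all minimax sketches in this range. The next result, proved in Section 6.3, shows how far a consistent sketch can be from the Gaussian one.

**Theorem 3.4 (Randomness needed for consistency).** Consider sketches that have rank $\ell$ a.s.

(i) Let $\ell<n$ and let the columns of $W$ be i.i.d. Then $W$ is $n$-consistent if and only if the line spanned by a column is uniformly distributed. In that case the iterates have the same distribution as for the Gaussian sketch.

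(ii) If $n,\ell\ge2$, an $n$-consistent sketch needs at least $2m-2\ell$ continuous parameters.

(iii) If $3\le\ell\le m-3$, there is a sketch with orthonormal columns and at most $2m-4$ continuous parameters with the following properties. For every $n$ with $|n-\ell|\ge2$, it satisfies the hypotheses of [3, Theorem 3.3] and is $n$-consistent. For every $n\le\ell-2$, it has $\mathcal R_n=\kappa_n$.

Since $\ell(m-\ell)-(2m-4)=(\ell-2)(m-\ell-2)>0$, the range of the sketch in (iii) lies in a set of Haar measure zero.

Finally, even a bounded error is a strong requirement. Section 6.4 proves the following.

**Theorem 3.5 (Bounded error).** Let $W$ be admissible with $\omega_n(W)<\infty$. Then for every $A$ we have $\operatorname{rank}(W^\top A)=\min(n,\operatorname{rank}W)$ a.s. In particular:

(i) The range of $W$ equals any fixed nonzero subspace with probability zero.

(ii) If $\ell\le n$, then a.s. each nonzero column of $W$ has fewer than $n$ zero entries.

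(iii) If $\operatorname{rank}W\ge n$ with positive probability and each row of $W$ has at most $s\le n/2$ nonzero entries, then $s\ge\log(m/n)/\log(2\ell/n)$.

## 4 Examples

The conclusions below follow from the theorems and involve no simulation.

**Example 1 (Discrete sketches).** The random sparse, generalized Kaczmarz and sparse Rademacher matrices of [3] take finitely many values. By Theorem 3.5(i), all three have $\omega_n=\infty$ for every $\ell<m$. So do dense Rademacher matrices, CountSketch and the subsampled randomized Hadamard transform.

This is compatible with high-probability guarantees. The limit (1) averages over all realizations, including ones too rare to occur in a run of practical length. When $\ell\le n$, Theorem 3.5(ii) shows that continuous weights on a sparse pattern do not restore a finite error.

**Example 2 (Continuous sketches).** If the entries of $W$ are i.i.d. uniform on $[-1,1]$, the direction of a column is not uniform. By Theorem 3.4(i), the method is inconsistent for every $\ell<n$.

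A Gaussian Toeplitz sketch has $m+\ell-1$ continuous parameters. A sketch made of $\ell$ distinct Hadamard columns, with Gaussian row weights, has at most $m$. By Theorem 3.4(ii), neither is consistent when $n,\ell\ge2$ and $m\ge3\ell$.

**Example 3 (Parameter counts).** The first experiment of [3] has $m=50{,}000$, $n=1{,}000$ and $\ell=625$. The range of a Gaussian sketch then has $30{,}859{,}375$ continuous parameters. The least number for a consistent sketch lies between $98{,}750$ and $99{,}996$.

## 5 Conclusions

We have classified the data-independent sketches for which stochastic Newton reaches the LS solution on every problem. Among orthonormal sketches, the same condition governs inversion bias and minimax optimality. For i.i.d. columns and $\ell<n$ it forces the Gaussian method, while dependent columns can meet it with about $2m$ continuous parameters.

The sketch of Theorem 3.4(iii) has a dense discrete part, and we do not claim that it can be applied quickly. The gap between $2m-2\ell$ and $2m-4$ remains open. So does a description of consistent i.i.d. columns for $\ell>n$ that is more explicit than Theorem 3.2.

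## 6 Appendix

### 6.1 Proof of Theorem 3.2

For a random orthogonal projector $\Pi$ on $\mathbb R^m$, write

$$\delta[F]=\mathbb E\,F(\Pi)-\mathbb E\,F(O\Pi O^\top),$$

where $O$ is Haar distributed and independent of $\Pi$. Call $\Pi$ *$\lambda$-balanced* if $\delta$ vanishes on $\mathcal P_\lambda$. Call a nonempty partition *thin* if $\lambda_3\le1$.

**Lemma 6.1.**

(a) In the expansion $p_d=\sum_{|\lambda|=d}c_\lambda Z_\lambda$, we have $c_\lambda\ne0$ exactly when $\lambda$ is thin.

(b) Let $F=\sum a_\lambda Z_\lambda$ be a finite sum. Then $\delta[F(Y\Pi)]=0$ for all symmetric $Y$ if and only if $\Pi$ is $\lambda$-balanced whenever $a_\lambda\neq0$.

(c) We have $\delta[\log\det(I+Y\Pi)]=0$ for all $Y\succ-I$ if and only if $\Pi$ is $\lambda$-balanced for all thin $\lambda$.

(d) Let $\Pi$ have constant rank $k$, and let $\Pi'$ project onto a uniformly random $k'$-dimensional subspace of its range. If $\lambda$ has more than $k'$ rows, then $\Pi'$ is $\lambda$-balanced. Otherwise $\Pi'$ is $\lambda$-balanced if and only if $\Pi$ is.

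*Proof.* (a) By Theorem 3.1(iv), $c_\lambda$ is a positive multiple of the coefficient of $p_d$ in $Z_\lambda$. A product of $j$ power sums equals $N^j$ at $I_N$. The coefficient in question is therefore that of $N$ in $Z_\lambda(I_N)$, namely

$$\prod_{(i,j)\in\lambda,\ (i,j)\ne(1,1)}(2j-i-1).$$

It vanishes exactly when $\lambda$ contains the box $(3,2)$.

(b) The function $X\mapsto Z_\lambda(YX)$ lies in $\mathcal P_\lambda$. For SPD $Y$ it equals $Z_\lambda(Y^{1/2}XY^{1/2})$, and the general case follows because it is polynomial in $Y$. By irreducibility these functions span $\mathcal P_\lambda$. Exchanging $X$ and $Y$ shows that $Y\mapsto\delta[Z_\lambda(Y\Pi)]$ also lies in $\mathcal P_\lambda$. The claim follows because the sum of the $\mathcal P_\lambda$ is direct.

(c) The function $t\mapsto\delta[\log\det(I+tY\Pi)]$ is analytic near $[0,1]$. Its Taylor coefficients at zero are $(-1)^{d+1}\delta[p_d(Y\Pi)]/d$. Apply (a) and (b).

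(d) In the first case $\mathcal P_\lambda$ vanishes on matrices of rank $k'$. In the second, Theorem 3.1(iii) in dimension $k$ gives

$$\mathbb E[Z_\lambda(Y\Pi')\mid\Pi]=Z_\lambda(Y\Pi)\,Z_\lambda(I_{k'})/Z_\lambda(I_k),$$

and the last ratio is nonzero. ∎

We have $\det(Q^\top(I+Y)Q)=\det(I+YQQ^\top)$, and the $\Delta_\lambda$ with thin $\lambda$ are exactly the monomials in condition (iv). Thus Lemma 6.1(c) proves **(iii) ⇔ (iv)**.

For the other implications, recall that $k=\min(n,\operatorname{rank}W)$. Let $V(A)$ be the sum of the squared $k\times k$ minors of $W^\top A$, with $V=1$ if $k=0$. Then $V(A)>0$ exactly when $W^\top A$ has rank $k$.

Minors are affine under rank-one perturbations. When $V(A)>0$ we therefore have

$$\frac{V(A+tyv^\top)}{V(A)}=1+2ht+gt^2,\qquad h=v^\top H(A)y,\qquad g\ge h^2. \tag{2}$$

The value of $h$ is read off in singular vector coordinates for $W^\top A$, where only one minor is nonzero. The inequality holds because $V\ge0$.

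Admissibility gives no uniform bound on $\mathbb E|h|$, so we cannot integrate the logarithmic derivative of $V$ using Fubini's theorem. The next lemma takes its place.

**Lemma 6.2.** Let $q(\theta)$ be a random nonnegative quadratic form in $(\cos\theta,\sin\theta)$ that is a.s. not identically zero. Suppose that for almost every $\theta$ the ratio $q'/q$ is integrable and $|\mathbb E(q'/q)|\le2\epsilon$. Then $q(\theta)>0$ a.s. for *every* $\theta$. If $\epsilon=0$, then $\log(q(\theta)/q(0))$ has mean zero and mean absolute value at most $8\log2$.

*Proof.* Write $q(\theta)=c|1-u|^2$ with $u=\zeta e^{2i\theta}$, where $c>0$ and $|\zeta|\le1$ are random. Then $q'/q=2\operatorname{Im}\frac{1+u}{1-u}$. The function

$$F(z)=\mathbb E\,\frac{1+\zeta z}{1-\zeta z}$$

is analytic in the unit disc, has positive real part, and satisfies $F(0)=1$.

For $|u|\le1$, the quantity $\rho^{-1}|1-\rho u|^2$ decreases to $|1-u|^2$ as $\rho\uparrow1$. Since $\operatorname{Im}\frac{1+\rho u}{1-\rho u}=2\rho\operatorname{Im}u/|1-\rho u|^2$, dominated convergence shows that almost all radial limits of $\operatorname{Im}F$ lie in $[-\epsilon,\epsilon]$.

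Choose $a>0$ with $a\epsilon<\pi/2$. The bounded analytic function $e^{-aF}$ has boundary values in the closed convex sector $|\arg z|\le a\epsilon$. It is the Poisson integral of those values, so it maps the disc into that sector. Continuity and $F(0)=1$ now give $|\operatorname{Im}F|\le\epsilon$ throughout the disc.

For $\rho<1$, the function $\theta\mapsto\mathbb E\log|1-\rho\zeta e^{2i\theta}|$ has mean zero over a period, and its derivative is $\operatorname{Im}F(\rho e^{2i\theta})$. It is therefore bounded by $\pi\epsilon$. By monotone convergence,

$$\big|\mathbb E\log|1-\zeta e^{2i\theta}|\big|\le\pi\epsilon\qquad\text{for every }\theta .$$

Both conclusions follow, the second because $\log|1-u|\le\log2$. ∎

**Lemma 6.3.** Let $W$ be admissible. Fix $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_n)\succ0$ and set $A_O=O\begin{bmatrix}\Sigma\\0\end{bmatrix}$ for $O\in SO(m)$. Suppose that $\|P(A_O)r\|\le C\|r\|$ whenever $A_O^\top r=0$. Then $V(A_O)>0$ a.s. for every $O$. If $C=0$, then $\log(V(A_O)/V(A_{O'}))$ has mean zero for all $O,O'$, and its mean absolute value is bounded in terms of $m$ alone.

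*Proof.* Call $O$ good if $V(A_O)>0$ a.s. For each $W$, the polynomial $O\mapsto V(A_O)$ does not vanish identically on $SO(m)$. By Fubini's theorem, some $O$ is good.

Multiply a good $O=[o_1,\dots,o_m]$ on the right by a rotation through $\theta$ in the coordinate plane $(j,m)$, and call the result $O_\theta$. If $j>n$, the matrix $A_O$ does not change. If $j\le n$, its $j$th column becomes $\sigma_j(o_j\cos\theta+o_m\sin\theta)$. Then $q(\theta)=V(A_{O_\theta})$ is a nonzero, nonnegative quadratic form, and (2) gives

$$q'/q=2\sigma_j\,e_j^\top H(A_{O_\theta})\,r_\theta,\qquad r_\theta=-o_j\sin\theta+o_m\cos\theta .$$

For almost every $\theta$ this holds a.s., since $q$ has at most one zero modulo $\pi$. Also $A_{O_\theta}^\top r_\theta=0$, so Lemma 6.2 applies and every $O_\theta$ is good.

A rotation in the plane $(i,j)$ is conjugate to one in the plane $(i,m)$ by a quarter turn in the plane $(j,m)$. By the Givens factorization, every element of $SO(m)$ is thus a product of $O(m^2)$ of the rotations above. Apply Lemma 6.2 to each factor in turn. ∎

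We also use the Wishart identity. If $B$ has $k\le n$ rows and $G$ is Gaussian with $n$ columns, then

$$\mathbb E\log\det(BGG^\top B^\top)=\log\det(BB^\top)+c_{k,n}.$$

It implies that

$$\mathbb E[\log\det(Q^\top AA^\top Q)\mid W]=\log V(A)-c(W), \tag{3}$$

where $c(W)$ is finite and independent of $A$. Indeed, if $\operatorname{rank}W\le n$ and $W=QT$, then $V(A)=\det(TT^\top)\det(Q^\top AA^\top Q)$. Otherwise

$$\det(Q^\top AA^\top Q)=\det(A^\top W\Gamma)^2/\det(\Gamma^\top W^\top W\Gamma),$$

and we apply the identity to $B=A^\top W$. Applying it once more, for invertible $T$ and Gaussian $G\in\mathbb R^{m\times n}$, gives

$$\mathbb E_G\log V(TG)=\mathbb E[\log\det(Q^\top TT^\top Q)\mid W]+c(W)+c_{k,n}. \tag{4}$$

**(i) ⇒ (iii).** The function $V$ is unchanged when $A$ is multiplied on the right by an orthogonal matrix. Lemma 6.3 with $C=0$ therefore gives $\mathbb E\log(V(OA)/V(A))=0$ for all $A$ and $O$, with a uniform bound on the mean absolute value. Reflections are included because $n<m$. Take $A=K^{1/2}G$ and exchange expectations. By (4), $\Psi(OKO^\top)=\Psi(K)$.

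**(iii) ⇒ (ii).** By monotone convergence,

$$\Phi(A):=\mathbb E\log\det(Q^\top AA^\top Q)=\lim_{t\downarrow0}\Psi(AA^\top+tI),$$

so $\Phi(OA)=\Phi(A)$. Averaging over $O$ shows that $\Phi(A)$ is finite. By (3), $V(A)>0$ a.s., and for small $t$ equation (2) gives

$$\Phi(A+tyv^\top)-\Phi(A-tyv^\top)=\mathbb E\log\frac{1+2ht+gt^2}{1-2ht+gt^2}.$$

Since $g\ge h^2$, the logarithm is at most $2\log\big|\frac{1+|h|t}{1-|h|t}\big|$ in absolute value. The integral of this bound over $[0,\epsilon]$ is at most $C|h|\epsilon^2$, with $C$ an absolute constant. Dominated convergence yields

$$\lim_{\epsilon\downarrow0}\frac1{2\epsilon^2}\int_0^\epsilon\big[\Phi(A+tyv^\top)-\Phi(A-tyv^\top)\big]\,dt=v^\top P(A)y. \tag{5}$$

The invariance of $\Phi$ now gives $P(OA)O=P(A)$.

**(ii) ⇒ (i).** If $A^\top r=0$, take a reflection with $OA=A$ and $Or=-r$. Then $P(A)r=-P(A)r$.

Finally, let $\operatorname{rank}W=\ell<n$. Under (iii), averaging over $O$ shows that $\Phi$ equals its value for the Gaussian sketch, which is admissible. By (5), the two matrices $P(A)$ agree. Conversely, the Gaussian sketch satisfies (ii). ∎

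### 6.2 Proof of Theorem 3.3

Until Step 5, let $W$ have orthonormal columns and let $\delta$ refer to $\Pi=WW^\top$. Write $(C_n)$ for the statement that $\Pi$ is $\lambda$-balanced for every thin $\lambda$ with at most $n$ rows. By Lemma 6.1, $(C_n)$ is equivalent to condition (iii) of Theorem 3.2. In particular, statement (i) of Theorem 3.3 implies $(C_n)$.

**Step 1: $(C_n)$ implies (i), (ii) and (iii).** Under $(C_n)$, Lemma 6.1(a) and Theorem 3.1(ii) give $\delta[p_d(Y\Pi)]=0$ whenever $\operatorname{rank}Y\le n$. Let $\operatorname{rank}[U,y]\le n$ and put $X=U^\top\Pi U$. Take $Y=UU^\top+tyy^\top$. The value and the derivative at $t=0$ show that

$$\mathbb E\operatorname{tr}\varphi(X)\qquad\text{and}\qquad\mathbb E\,y^\top\Pi U\varphi(X)U^\top\Pi y \tag{6}$$

equal their Haar values for every polynomial $\varphi$. Both expressions integrate $\varphi$ against finite positive measures on $[0,1]$, so the equality extends to every nonnegative Borel $\varphi$.

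When $U$ has at most $\ell-2$ columns, it follows that $X$ is a.s. invertible and that $\mathbb E\|H(U)\|_F^2=\mathbb E\operatorname{tr}X^{-1}<\infty$. Hence $W$ is admissible, and Theorem 3.2 gives (i).

For (ii), let $U$ have $n$ columns, and take $y=Uv$ and $\varphi(x)=x^{-3}$. Then $\mathbb E X^{-1}$ equals its Haar value, which is a multiple of the identity. For (iii), let $U$ have $n-1$ columns, and take $y=r$ and $\varphi(x)=x^{-2}$. Then $\mathbb E\|H(U)r\|^2$ equals its Haar value. Both statements pass from $U$ to $A=UT$ by a change of variables.

**Step 2: differential identities.** Fix $q\le\ell-2$. For $A\in\mathbb R^{m\times q}$ put

$$X=A^\top\Pi A,\quad f=\log\det X,\quad\tau=\operatorname{tr}X^{-1},\quad H=X^{-1}A^\top\Pi,\quad M=H^\top H,\quad R=\Pi AH .$$

Thus $R$ projects orthogonally onto $\operatorname{range}(\Pi A)$, and $\operatorname{tr}M=\tau$. Let $\mathsf L$ be the Laplacian in the entries of $A$. Let $\Box f$ be the $m\times m$ matrix with entries $\sum_j\partial_{A_{ij}}\partial_{A_{i'j}}f$. We claim that

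$$\nabla f=2H^\top,\qquad\mathsf Lf=2(\ell-q-1)\tau,\qquad\mathsf LR=\Box f-2(\ell-q-1)M. \tag{7}$$

The first identity follows from (2). The second derivative of $f$ in the direction $yv^\top$ is

$$2(v^\top X^{-1}v)\,y^\top(\Pi-R)y-2(v^\top Hy)^2 .$$

Hence $\Box f=2\tau(\Pi-R)-2M$, and its trace gives the second identity.

For the third, let $\Pi Av=\sigma u$ be a singular triple and let $y$ be a unit vector. If $y$ lies in the range of $R$ or of $I-\Pi$, then $R$ is locally constant in the direction $yv^\top$. If $y$ lies in the range of $\Pi-R$, then $u$ turns toward $y$ through the angle $\arctan(t/\sigma)$, and the second derivative of $R$ is $2\sigma^{-2}(yy^\top-uu^\top)$. Summing gives $\mathsf LR=2\tau(\Pi-R)-2(\ell-q)M$, as required.

The functions $\bar f=f-\log\det A^\top A$ and $R$ depend only on $\operatorname{range}A$. At $A=U$, the operator $\mathsf L$ acts on them as the Laplace–Beltrami operator of the Grassmannian of $q$-planes. From now on we evaluate at $A=U$, and "a.e." refers to this Grassmannian.

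Both functions are smooth outside an algebraic set of codimension $\ell-q+1\ge3$. They and their first two derivatives are $O(1+\tau)$. The function $\tau$ is integrable, because an inverse Wishart matrix has finite mean when $\ell\ge q+2$. Almost every coordinate line in a chart misses the singular set. Hence $\bar f$ and $R$ belong to the Sobolev space $W^{2,1}$, and their weak derivatives are the classical ones. Their Sobolev norms do not depend on $\Pi$, so $\delta$ commutes a.e. with derivatives of order at most two.

Integrating $\mathsf L\bar f=2(\ell-q-1)\tau-2(m-q-1)q$ shows that the average of $\tau$ over $U$ is

$$\frac{q(m-q-1)}{\ell-q-1}=q+(m-q)\kappa_q . \tag{8}$$

**Step 3: if $\delta[\tau]=0$ a.e., then $(C_q)$ holds.** By (7), $\delta[f]=\delta[\bar f]$ is weakly harmonic on a compact connected manifold. Its average is zero, so it vanishes a.e. Insert $A=K^{1/2}G$ and use (4) with $q$ in place of $n$. Here $c(W)$ is constant, and $\mathbb E_G|f|$ is bounded uniformly in $\Pi$. It follows that $\Psi(K)$ equals its Haar value, which is $(C_q)$.

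Under (ii), $\mathbb E\tau$ does not depend on $U$, so it equals its Haar value. Taking $q=n$ shows that (ii) implies $(C_n)$.

**Step 4: (iii) implies $(C_n)$.** Let $q=n-1\ge2$. We have $U^\top MU=I$, and (iii) says that $r^\top(\mathbb EM)r\le\kappa_q$ for unit vectors $r\perp\operatorname{range}U$. Hence $\mathbb E\tau\le q+(m-q)\kappa_q$. By (8), equality holds a.e.

Step 3 now gives $(C_q)$ and $\delta[f]=0$ a.e. Equality also forces the compression of $\delta[M]$ to $(\operatorname{range}U)^\perp$ to vanish. Moreover,

$$\delta[M]\,U=\delta[H^\top]=\tfrac12\nabla\delta[f]=0 .$$

Thus $\delta[M]=0$ a.e. By (7), each entry of $\delta[R]$ is harmonic. So $\delta[R]$ equals a.e. its average $(q/\ell)\,\delta[\Pi]$, which is zero by $(C_q)$.

Let $\Theta$ be a uniformly random $\ell\times q$ matrix with orthonormal columns. For symmetric $\ell\times\ell$ matrices $S$ of small norm, define

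$$\psi(S)=\mathbb E\log\det(I+\Theta^\top S\Theta)=\sum_\mu\gamma_\mu Z_\mu(S).$$

By Lemma 6.1(a) and Theorem 3.1(iii), $\gamma_\mu\ne0$ exactly when $\mu$ is thin and has at most $q$ rows.

Take $A=(I+Y)^{1/2}G$ with $Y$ small, and put $S=W^\top YW$. Given $W$, the range of $W^\top A$ is distributed as that of $(I+S)^{1/2}\Theta$. Therefore

$$\mathbb E_G\operatorname{tr}(YR)=\operatorname{tr}\big((S+S^2)\nabla\psi(S)\big)=\sum_i(s_i+s_i^2)\,\partial_i\psi, \tag{9}$$

where the $s_i$ are the eigenvalues of $S$. Since $\delta[R]=0$ a.e., $\delta$ annihilates each homogeneous component of (9).

The operator $\sum s_i\partial_i$ multiplies $Z_\mu$ by $|\mu|$. For the remaining term, use the identity

$$\mathsf D(p_1F)-p_1\mathsf DF=2\sum_i s_i^2\partial_iF+(\ell-1)p_1F .$$

With Theorem 3.1(v) it gives

$$2\sum_is_i^2\partial_iZ_\mu=\sum_\lambda(\rho_\lambda-\rho_\mu)\,\pi_{\lambda\mu}Z_\lambda .$$

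Let $\lambda$ be thin with exactly $q+1\ge3$ rows. Its last row is a single box. Removing that box gives the only $\mu$ with at most $q$ rows that contributes to $Z_\lambda$, and $\rho_\lambda-\rho_\mu=-q$. The coefficient of $Z_\lambda$ in (9) is thus $-q\gamma_\mu\pi_{\lambda\mu}/2\neq0$. By Lemma 6.1(b), $\Pi$ is $\lambda$-balanced. Together with $(C_q)$, this is $(C_n)$.

**Step 5: general sketches.** Let $W$ be any sketch satisfying (iii), let $q=n-1$, and let $\Pi$ project onto its range. Scaling $\hat x$ while keeping $r$ fixed shows that finite risk forces $H(U)U=I$ a.s. Since $H(U)=H(U)\Pi$, the matrix $H(U)$ is a left inverse of $\Pi U$. Hence

$$\|H(U)\|_F^2\ge\|(\Pi U)^\dagger\|_F^2=\tau,$$

with equality only if $H(U)=(\Pi U)^\dagger$.

By (iii), $\mathbb E\|H(U)\|_F^2\le q+(m-q)\kappa_q$. The average of $\tau$ over $U$ equals this number when $\operatorname{rank}W=\ell$. It is strictly larger otherwise, by (8) applied to an $(\ell-1)$-dimensional space containing the range.

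So a.s. $W$ has rank $\ell$ and $H(U)=(\Pi U)^\dagger$ for almost every $U$. Comparing row spaces gives $\operatorname{range}(WW^\top U)=\operatorname{range}(\Pi U)$. By continuity, $WW^\top$ preserves every $q$-dimensional subspace of $\operatorname{range}W$. As $q<\ell$, it is a multiple of $\Pi$. ∎

### 6.3 Proof of Theorem 3.4

**(i)** If the lines are uniform, then $\operatorname{range}W$ is uniform and $W^\top A$ has full row rank a.s. In that case $H$ depends only on $\operatorname{range}W$, so it is distributed as for the Gaussian sketch.

Conversely, let $W$ be consistent. In Theorem 3.2(iii), let $K$ decrease to $I-yy^\top$ for a unit vector $y$. This shows that $\mathbb E\log\operatorname{dist}^2(y,\operatorname{range}W)$ does not depend on $y$. Averaging over $y$ shows that it is finite.

Let $u,u',u_1,u_2,\dots$ be i.i.d. normalized columns, and let $v$ be an independent uniform unit vector. Put $L_j=\operatorname{span}(u_1,\dots,u_j)$ and

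$$b_j=\mathbb E\log\operatorname{dist}^2(u,L_j)-\mathbb E\log\operatorname{dist}^2(v,L_j),\qquad0\le j\le\ell .$$

Then $b_0=0$, and we have just shown that $b_\ell=0$. All terms are finite because the distances decrease with $j$.

Fix $j<\ell$, and write $\bar x$ for the normalized projection of $x$ onto $L_j^\perp$. We have

$$\log\operatorname{dist}^2(y,L_j+\mathbb Rx)=\log\operatorname{dist}^2(y,L_j)-\sum_{p\ge1}\frac{\langle\bar x,\bar y\rangle^{2p}}p .$$

Given $L_j$, the vector $\bar v$ is uniform on the sphere of $L_j^\perp$, so the moments of $\langle\bar x,\bar v\rangle$ do not depend on $\bar x$. Consequently,

$$
\begin{aligned}
b_j-b_{j+1}&=\sum_{p\ge1}\frac1p\,\mathbb E\big[\langle\bar u,\bar u'\rangle^{2p}-\langle\bar u,\bar v\rangle^{2p}\big]\\
&=\sum_{p\ge1}\frac1p\,\mathbb E\,\big\|\mathbb E[\bar u^{\otimes2p}-\bar v^{\otimes2p}\mid L_j]\big\|^2\ \ge\ 0 .
\end{aligned}
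$$

These differences sum to $b_0-b_\ell=0$, so each is zero. For $j=0$ this says that $u$ and $v$ have the same even moments. Hence the line through $u$ is uniform.

**(ii)** Choose a uniformly random plane inside $\mathcal E$. By Theorem 3.2 and Lemma 6.1(d), its projector is $\lambda$-balanced for every $\lambda$. The plane is therefore uniform on the Grassmannian of planes in $\mathbb R^m$, which has dimension $2(m-2)$.

If $W$ has at most $d$ continuous parameters, the plane lies a.s. in a countable union of Lipschitz images of subsets of $\mathbb R^{d+2(\ell-2)}$. Such a union has measure zero unless $d+2(\ell-2)\ge2(m-2)$.

**(iii)** For $X\in\mathbb R^{(m-\ell)\times\ell}$, put

$$B=\begin{bmatrix}I_\ell\\X\end{bmatrix},\qquad W=B(B^\top B)^{-1/2}.$$

The range of $W$ is uniform when $X$ has density $f_0(X)\propto\det(I+X^\top X)^{-m/2}$. We replace this density by a measure on countably many parallel affine spaces.

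*The subspace.* Following [17], let $\mathcal T$ consist of the matrices with entries $X_{ij}=a_{i+j}+j\,a'_{i+j}$. There are $m-1$ antidiagonals, two of which have a single entry, so $\dim\mathcal T=2m-4$.

If $\eta\in\mathcal T^\perp$, then $\sum\eta_{ij}=\sum j\eta_{ij}=0$ along each antidiagonal. If also $\eta\ne0$, its first nonzero antidiagonal has at least three nonzero entries. Three of them form the diagonal of a triangular submatrix, so $\operatorname{rank}\eta\ge3$. By compactness there is a $c_0>0$ such that

$$\|\xi+\eta\|_F\ge c_0\|\eta\|_F\qquad\text{whenever }\eta\in\mathcal T^\perp\text{ and }\operatorname{rank}\xi\le2 . \tag{10}$$

*Band-limited pieces.* We write $f_0=\sum_{i\ge0}g_i$ in $L^1$, where each $g_i$ is a nonnegative Schwartz function with compactly supported Fourier transform. Fix one such function $\phi$ with integral one, and let $\phi_\epsilon$ be the associated approximate identity.

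Suppose that $f_i$ is continuous and integrable, and is bounded below by a positive multiple of $(1+\|X\|_F)^{-m\ell}$. This is true of $f_0$. Choose a continuous, compactly supported $w$ with $0\le w\le f_i/2$ and $\int w\ge\frac13\int f_i$. The functions $w*\phi_\epsilon$ converge to $w$ in every polynomially weighted supremum norm. For small $\epsilon$, the function $g_i=w*\phi_\epsilon$ therefore satisfies $|g_i-w|\le f_i/4$. Then $f_{i+1}=f_i-g_i$ satisfies $f_{i+1}\ge f_i/4$ and $\int f_{i+1}\le\frac23\int f_i$. Induction gives the decomposition.

*Sampling.* Let $\Lambda$ be the lattice generated by an orthonormal basis of $\mathcal T^\perp$. Suppose that $\hat g_i$ is supported in the ball of radius $\varrho_i$, and choose $0<\epsilon_i<c_0/\varrho_i$. Define a positive measure $\nu_i$ by

$$\int F\,d\nu_i=\epsilon_i^{\dim\mathcal T^\perp}\sum_{z\in\epsilon_i\Lambda}\int_{\mathcal T}(Fg_i)(T+z)\,dT .$$

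For any polynomial $p$, the Fourier transform of $pg_i$ is supported in the same ball. If $\operatorname{rank}\xi\le2$, Poisson summation and (10) give

$$\int p(X)e^{-2\pi \mathrm i\langle\xi,X\rangle}d\nu_i=\sum_{\eta\in\epsilon_i^{-1}\Lambda}\widehat{pg_i}(\xi+\eta)=\widehat{pg_i}(\xi). \tag{11}$$

Taking $p=1$ and $\xi=0$ shows that $\nu=\sum_i\nu_i$ is a probability measure. It is carried by countably many translates of $\mathcal T$. With $X\sim\nu$, the sketch $W$ has at most $2m-4$ continuous parameters.

*Exactness.* For SPD $K$,

$$\frac1{\det(B^\top KB)}=\int_{\mathbb R^{\ell\times2}}\exp\big(-\pi\operatorname{tr}(h^\top B^\top KBh)\big)\,dh .$$

For fixed $h$ the integrand is a Gaussian function of $Xh$. By Fourier inversion, it is an absolutely convergent integral of characters $e^{2\pi\mathrm i\langle yh^\top,X\rangle}$, and $yh^\top$ has rank at most two. By (11), the measures $\nu_i$ and $g_i\,dX$ give the same integral to $p(X)/\det(B^\top KB)$ for every polynomial $p$. The exchanges of integrals are valid because $B^\top KB\succeq\lambda_{\min}(K)I$ and both measures have all moments.

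With $K_t=(1-t)I+tK$, we have

$$\log\det(W^\top KW)=\int_0^1\frac{\partial_t\det(B^\top K_tB)}{\det(B^\top K_tB)}\,dt .$$

The integrand has the form just considered and is bounded uniformly in $X$ and $t$. Summing over $i$ shows that $\mathbb E\log\det(W^\top KW)$ equals its Haar value. By Lemma 6.1(c), $WW^\top$ is $\lambda$-balanced for every thin $\lambda$. In particular, $\mathbb E\,WW^\top=(\ell/m)I_m$.

The quantities in (6) now equal their Haar values for every $U$ and $y$. Hence

$$\mathbb E\|H(U)\|_F^2=\mathbb E\operatorname{tr}(U^\top WW^\top U)^\dagger$$

is finite when $|n-\ell|\ge2$. For $A=UT$ we have $\|H(A)\|_F\le\|T^{-1}\|\,\|H(U)\|_F$, so the hypotheses of [3, Theorem 3.3] hold. Consistency follows from Theorem 3.2, together with Lemma 6.1(d) when $n<\ell$. For $n\le\ell-2$, the second quantity in (6) with $\varphi(x)=x^{-2}$ gives $\mathcal R_n=\kappa_n$. ∎

### 6.4 Proof of Theorem 3.5

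The matrix $P(U)U$ is an average of orthogonal projectors, so its norm is at most one. By (1), $\|P(U)r\|\le\omega_n(W)\|r\|$ whenever $U^\top r=0$. Lemma 6.3 with $\Sigma=I$ gives $V(U)>0$ a.s. for every $U$, which is the rank statement.

**(i)** Suppose that $\operatorname{range}W=E_0\ne\{0\}$ with positive probability. If $\dim E_0\le n$, choose $\operatorname{range}A$ orthogonal to a nonzero vector of $E_0$. Otherwise choose it to contain a nonzero vector of $E_0^\perp$. In both cases the rank statement fails.

**(ii)** Apply the rank statement to the finitely many $n$-dimensional coordinate subspaces. Almost surely, no nonzero vector in $\operatorname{range}W$ vanishes on $n$ coordinates.

**(iii)** The same argument gives a realization of $W$ in which every $n$ rows are linearly independent. Choose $n-1$ of its $\ell$ columns uniformly at random. At most $n-1$ rows are supported within these columns. Each row is so supported with probability at least $((n-s)/\ell)^s\ge(n/2\ell)^s$. Hence $m(n/2\ell)^s\le n$. ∎
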